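# Self-Adjusting Hypercubic Networks with an Optimal Working Set Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Huq and Ghosh (2019) gave a randomized distributed algorithm, DyHypes, that rearranges an $n$-node hypercube after each communication request. Its expected amortized cost is $O(\log T)$ for a request with working set number $T$, which is within a factor $O(\log\log n)$ of their lower bound. We close this gap in the same model: CONGEST communication, $O(\log n)$ bits per node, and cost measured in rounds.

Our algorithm is deterministic. If the two communicating nodes are already connected by a chain of earlier requests, routing and transformation together cost
$$O\!\left(1+\frac{\log W}{\log(2\log n/\log W)}\right)$$
in the worst case, where $W\le T$ is a refined working set number. The at most $n-1$ other requests cost $O(\log T)$ each. Over the sequences that obey any prescribed bounds on the working set numbers, the worst-case total cost is within a constant factor of the best that an online algorithm can guarantee, even with randomization and free transformations. This is not a competitive ratio against an algorithm that knows the future. We show that the latter ratio is $\Omega(\log n)$ for every online algorithm.

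## 1 Introduction

A self-adjusting network moves its nodes so that those that communicated recently are close to each other. Huq and Ghosh [7] studied this problem for hypercubes, following their work on skip graphs [6]. They measure the locality of a request by its *working set number* $T$: the size of the component that contains the pair, in the graph of all requests since the pair last communicated.

Their main theorem combines two bounds. DyHypes has expected cost $O(\sum\log T)$ on every sequence. Every online algorithm has cost $\Omega(\sum\log T/\log\log n)$ on some sequence.

We determine the correct bound. Write $N=\log n$, with all logarithms in base 2, and define
$$\lambda(w)=1+\frac{\log w}{\log(2N/\log w)}\qquad(2\le w\le n).$$
For $w>n$, put $\lambda(w)=\lambda(n)=N+1$. The function $\lambda$ never exceeds $1+\log w$. It is $O(1+\log w/\log\log n)$ when $\log w\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and it is $O(1)$ when $w$ is polylogarithmic in $n$. We show that $\lambda(T)$ is the optimal cost of a request in terms of $T$, apart from at most $n-1$ *joining* requests, whose endpoints are not yet connected by earlier requests. Table 1 compares DyHypes with our algorithm, StarSweep.

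| | DyHypes, as reported in [7] | StarSweep |
|---|---|---|
| Type | randomized | deterministic |
| Guarantee | expected, amortized | worst case, each request |
| Cost of a non-joining request | $O(\log T)$ | $O(\lambda(W))$, with $W\le T$ |
| Cost of a joining request | $O(\log T)$ | $O(\log T)$ |
| Gap to the online lower bound | $O(\log\log n)$ | $O(1)$ |
| Messages per request | $O(T)$ amortized | $O(W\log n)$; $O(n\log n)$ if joining |
| Memory per node | $O(\log n)$ bits | $O(\log n)$ bits |

*Table 1: Summary of results. Messages are not part of the cost, and we claim no improvement in their worst-case number.*

Working set theorems are also known for skip list networks [3] and for complete trees with a single source [2]. Those bounds are logarithmic in the working set size. To go below the logarithm, one must exploit the high degree of the hypercube during both routing and transformation.

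Several of our tools are known.

- Partitions of the hypercube into stars by Hamming codes were used for routing by Aiello, Leighton, Maggs and Newman [1]. Miller, Pritikin and Sudborough [10] ordered the hypercube so that short intervals have diameter at most 3. We need an order that is good at all scales at once.
- Our list of nodes represents a single-linkage dendrogram; see [13] for such representations. Updating it amounts to merging two root paths, as in [8, 9].
- The transformation uses bitonic merging [4] in its multiway form [11], and dimension sweeps in the style of [12].
- The lower bound sharpens the ball-counting argument of [7].

### 1.1 Contributions

1. We prove a lower bound for randomized online algorithms that holds for every prescribed profile of working set numbers (Theorem 1).
2. We give a deterministic algorithm with a worst-case bound for each request (Theorem 2). It matches the lower bound up to a constant factor (Theorem 3).
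3. We exhibit sequences on which the bound of [7] is $\Theta(\log n)$ per request, while our algorithm has average cost $O(1)$ (Proposition 2).

## 2 Model and Definitions

There are $n=2^N$ nodes, with $N\ge2$. Each occupies one *position* of $\{0,1\}^N$ and knows that position. Two positions are linked if they differ in one coordinate, and *distance* means Hamming distance. A *word* has $O(\log n)$ bits.

**Definition (Tree Distance).** The tree distance of two positions is the least $d$ such that they agree outside their last $d$ coordinates. Positions at tree distance 1 are *siblings*.

### 2.1 Computational and Self-Adjusting Model

We use the model of [7]. Computation is synchronous. In one round, each link carries one message of $O(1)$ words in each direction. Each node stores $O(1)$ words.

The requests $\sigma_1,\sigma_2,\dots$ are pairs of distinct nodes and are served one at a time. A request $(u,v)$ is first routed along a shortest path. As standard hypercube routing requires, $u$ is given the position of $v$. The algorithm then permutes the nodes so that $u$ and $v$ become siblings.

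**Definition (Cost).** The cost of a request is the distance between its endpoints plus the number of rounds of the transformation that follows.

Our algorithm obeys these rules in a strict form. All messages travel along hypercube links. A node moves only if its identifier has been carried over links to its new position, and it takes over the links and data of that position when the transformation ends. Messages waiting at a relay count against the relay's memory. A position that receives many messages in one round only computes a count, a minimum or a maximum from them.

As in [7], we use request numbers as timestamps. They fit in a word for sequences of length $n^{O(1)}$. Appendix A handles longer sequences with a background process that never delays a request.

## 3 Working Set Property

For $1\le s\le t$, let $G[s,t)$ be the graph on all nodes whose edges are $\sigma_s,\dots,\sigma_{t-1}$. The request $\sigma_t=(u,v)$ is *joining* if $u$ and $v$ lie in different components $V_u,V_v$ of $G[1,t)$. Otherwise it is *ordinary*. A sequence has at most $n-1$ joining requests.

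**Definition (Working Set Number [7]).** Let $\sigma_t=(u,v)$.

- If $u$ and $v$ last communicated at time $t'$, then $T_t$ is the size of their component in $G[t',t)$.
- If they never communicated and the request is ordinary, then $T_t$ is the size of their component in $G[1,t)$.
- If the request is joining, then $T_t=\max(2^{d_t},|V_u|+|V_v|)$, where $d_t$ is their current tree distance.

The working set bound of [7] is $WS(\sigma)=\sum_t\lceil\log T_t\rceil$.

**Definition (Refined Working Set Number).** Let $c_t(x,y)$ be the largest $s\le t$ such that $x$ and $y$ are connected in $G[s,t)$, or 0 if there is none. For $\sigma_t=(u,v)$, put $c=c_t(u,v)$, and let $A$ and $B$ be the components of $u$ and $v$ in $G[c+1,t)$. Then $W_t=|A|+|B|$.

For a joining request, $A=V_u$ and $B=V_v$. For an ordinary request, the single edge $\sigma_c$ connects $A$ to $B$, so $A\cup B$ is a component of $G[c,t)$. Moreover, $c\ge t'$ if the pair communicated at time $t'$. Hence $2\le W_t\le T_t$ in all cases.

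**Definition (Profile).** A profile is a tuple $P=(g;w_1,\dots,w_m)$ of integers with $1\le g<n$ and $2\le w_i\le g+1$. A sequence *obeys* $P$ if it has at most $g$ joining requests and exactly $m$ ordinary requests, and the $i$-th ordinary request has working set number at most $w_i$. Put
$$\Lambda(P)=gN+\sum_{i=1}^m\lambda(w_i).$$

Whether a sequence obeys $P$ does not depend on the algorithm. After $g$ joining requests, every component has at most $g+1$ nodes. Hence every nonempty sequence has a profile of its own, formed by its number of joining requests and the working set numbers of its ordinary requests.

### 3.1 The Lower Bound

**Lemma 1 (Volume Lemma).**

(a) The function $\lambda$ is nondecreasing, and $\lambda(w^2)\le4\lambda(w)$.

(b) If $w\ge2$ positions lie within distance $r$ of one position, then $\lambda(w)\le5r$.

*Proof.* Put $k=\log w$.

(a) Monotonicity is immediate. For the second claim we may assume $k\le N$. With $k'=\min(2k,N)$,
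$$\log(2N/k)\le1+\log(2N/k')\le2\log(2N/k').$$
Together with $k'\le2k$, this gives the claim.

(b) We may assume $1\le r\le N$. Put $x=N/r$. A ball of radius $r$ has at most $(ex)^r$ positions, so $k\le r\log(ex)$. Since $\log(ex)\le2\sqrt x$ and $k\le N$, we have $2N/k\ge\max(2,\sqrt x)$. Therefore
$$\log(ex)=\log e+2\log\sqrt x\le4\log(2N/k).$$
Thus $\lambda(w)\le1+4r\le5r$. ∎

**Theorem 1 (Lower Bound Theorem).** Fix a profile $P$ and an initial placement. For every online algorithm, there is a sequence obeying $P$ on which the expected routing cost is at least $\Lambda(P)/320$. The algorithm may be randomized, know $P$, have unlimited memory, and transform the network for free.

*Proof.* Fix a node $u$. First consider any placement and any set $S$ of $w-1\ge1$ other nodes. Let $r$ be the $\lceil(w-1)/2\rceil$-th smallest distance from $u$ to a node of $S$. The ball of radius $r$ around $u$ contains at least $1+\lceil(w-1)/2\rceil\ge\max(2,\sqrt w)$ positions. By Lemma 1, $\lambda(w)\le20r$. At least half of $S$ is at distance $r$ or more. So for $v$ uniform in $S$,
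$$\mathbb E[\operatorname{dist}(u,v)]\ge\lambda(w)/40.\tag{1}$$

We draw a random sequence, independently of the algorithm, in two phases. In each step we apply (1) conditionally on the earlier requests and on the random bits of the algorithm.

In the first phase, $u$ contacts $g$ nodes, each chosen uniformly from those not yet contacted. These requests are joining. For the first $\min(g,n/2)\ge g/2$ of them, (1) applies with $w\ge n/2\ge\sqrt n$, and then $\lambda(w)\ge N/4$. This phase has expected cost at least $gN/320$.

In the second phase, the $i$-th request is $(u,v)$, where $v$ is uniform among the $w_i-1$ distinct nodes that $u$ contacted most recently. The requests since the last contact with $v$, including that contact, form a star with at most $w_i-1$ leaves. So the working set number is at most $w_i$. By (1), the expected cost is at least $\lambda(w_i)/40$.

Every sequence drawn obeys $P$, and some sequence has expected cost at least the mean. ∎

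### 3.2 Comparison with Offline Algorithms

Theorem 1 concerns online algorithms, as does the lower bound of [7]. The model permits no sublogarithmic ratio against an algorithm that knows the sequence.

**Proposition 1.** An offline algorithm can serve any $m$ requests at cost $O(m+N)$. Consequently, every online algorithm has competitive ratio $\Omega(\log n)$ against the offline optimum.

*Proof.* Any permutation of the hypercube that is known in advance can be carried out in $2N-1$ rounds of swaps along links [5].

Cut the sequence into batches of $\lfloor N/2\rfloor$ requests. After routing the first request of a batch, move the at most $N$ nodes of the batch to the neighbors of one fixed position. After each request $(u,v)$, exchange $v$ with the sibling of $u$, and undo this exchange at the start of the next transformation. The first request of a batch costs $O(N)$, and every other request costs $O(1)$.

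On independent uniformly random requests, every online algorithm has expected routing cost at least $N/2$ per request. ∎

## 4 Proposed Algorithm

### 4.1 Overview and Key Ideas

DyHypes keeps related nodes in a subcube. A subcube with $w$ positions has diameter $\log w$, which is too large for our purpose. StarSweep has three ingredients instead.

1. A fixed numbering of the positions, in which any $w$ consecutive positions have diameter $O(\lambda(w))$.
2. A list of the nodes, in which every component of every graph $G[s,t)$ is an interval. The list is laid out along the numbering.
3. A way to merge and scan $w$ consecutive positions in $O(\lambda(w))$ rounds.

The third ingredient is the main difficulty. The numbering is built from stars, and the center of a star has too little memory to relay the traffic between its leaves. We send that traffic through the second common neighbor of each pair of leaves.

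### 4.2 The Layout

Put $J=\lfloor N/16\rfloor$. For $1\le j\le J$, let
$$k_j=\lfloor\tfrac12\log(N/j)\rfloor\ge2,\qquad q_j=2^{k_j},\qquad K_j=\sum_{i\le j}(1+k_i),$$
and put $K_0=0$. Since $q_j\le\sqrt{N/j}$ and $1+k_j\ge\frac12\log(N/j)$,
$$\sum_{j\le J}q_j\le2\sqrt{NJ}\le N/2,\qquad K_j\ge\max\left(3j,\ \tfrac j2\log\tfrac Nj\right).\tag{2}$$

From the first coordinates, take disjoint blocks $C_1,\dots,C_J$ with $|C_j|=q_j-1$. The remaining coordinates are called *plain*. There are at least $N/2$ of them, and we number them backwards from the last coordinate.

Index $C_j$ by the nonzero $k_j$-bit strings $\alpha$. Let $e_{j,\alpha}$ be the corresponding unit vector, and put $e_{j,0}=0$. The *syndrome* of a vector on $C_j$ is the XOR of the indices of its ones. The vectors with syndrome 0 are the *codewords* of the Hamming code. Every vector on $C_j$ is uniquely a codeword plus some $e_{j,\alpha}$, and $\alpha$ is then its syndrome.

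The code has a basis of vectors of weight 3. For each $\alpha$ with at least two ones, let $\alpha'$ consist of its leading one, and take
$$e_{j,\alpha}\oplus e_{j,\alpha'}\oplus e_{j,\alpha\oplus\alpha'}.$$
These codewords have distinct largest indices, so they are independent. There are $q_j-1-k_j$ of them, which is the dimension of the code. A *code bit* of a position is a coefficient, in this basis, of the codeword in one of its blocks.

**Definition (Address).** The address of a position consists of the following *fields*, from least to most significant:

- plain coordinate 1, the syndrome on $C_1$, plain coordinate 2, the syndrome on $C_2$, and so on up to the syndrome on $C_J$;
- one field of one bit for each remaining plain coordinate and for each code bit.

This is a bijection between positions and $N$-bit strings. Both directions can be computed in $O(N)$ bits of space. Address bits are numbered from 0, and the lowest $K_J$ bits include no code bit.

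**Definition (Slot and Window).** For $0\le p<n$, *slot* $p$ is the position whose address is the reflected Gray code $p\oplus\lfloor p/2\rfloor$. For $1\le k<N$, a *window of order $k$* is a set of slots
$$b2^k,\ b2^k+1,\ \dots,\ (b+2)2^k-1,$$
where $b$ is an integer.

Every interval of $L\ge2$ slots lies in a window of order $\min(\lceil\log L\rceil,N-1)$.

### 4.3 The List and Its Update

The algorithm maintains a list $x_0,\dots,x_{n-1}$ of the nodes. The *rank* of $x_p$ is $p$. Three invariants hold before each request $t$.

**Invariant I.** Every component of every $G[s,t)$ is an interval of the list.

**Invariant II.** Slot $p\ge1$ stores the *label* $(\tau,\omega)$ of the gap between $x_{p-1}$ and $x_p$. Here $\tau=c_t(x_{p-1},x_p)$, and $\omega$ is the size of their component in $G[\tau,t)$, or 0 if $\tau=0$. Each node $x$ also stores the size $z(x)$ of its component in $G[1,t)$.

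**Invariant III.** Some disjoint pairs of slots $\{p,p+2\}$ are *marked*. For a marked pair, $x_p$ is in slot $p+2$ and $x_{p+2}$ is in slot $p$. Every other node is in the slot equal to its rank. A marked slot knows its partner.

Initially the list follows the slots, all labels are $(0,0)$, all $z(x)$ equal 1, and nothing is marked. No preprocessing is needed. Invariant I implies that, for $x\ne y$,
$$c_t(x,y)=\min\{\tau:(\tau,\omega)\text{ labels a gap between }x\text{ and }y\}.\tag{3}$$

Consider a request $\sigma_t=(u,v)$, with the endpoints named so that $u$ precedes $v$ in the list. Let $c,A,B$ be as in the definition of $W_t$. Let $Z$ be the set of nodes strictly between $A$ and $B$, and put $I=A\cup Z\cup B$. For an ordinary request, $A\cup B$ is an interval, so $Z$ is empty.

The *hub* of $x\in I$ is $u$ if $x\in A\cup Z$, and $v$ if $x\in B$. Put
$$\kappa(x)=c_t(x,\operatorname{hub}(x)).$$
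In particular, $\kappa(u)=\kappa(v)=t$. Cut $I$ immediately before $u$, before $B$, and before $v$. This gives four *runs*, some possibly empty, numbered from left to right.

**Update rule.** Sort $I$ in increasing lexicographic order of the keys
$$\big(-\kappa(x),\ \operatorname{run}(x),\ |\operatorname{rank}(x)-\operatorname{rank}(\operatorname{hub}(x))|\big).$$
The keys are distinct, and $u$ and $v$ come first and second.

Each $y\in I\setminus\{u,v\}$ carries the old label $(\tau,\omega)$ of the gap adjacent to it on the side of its hub. Node $v$ carries $(0,0)$. For $y\in I\setminus\{u\}$, the gap before $y$ in the new list receives the label
$$\begin{cases}(\tau,\omega)&\text{if }\tau>\kappa(y)\text{ or }\kappa(y)=0,\\[2pt]\big(\kappa(y),\ |\{x\in I:\kappa(x)\ge\kappa(y)\}|\big)&\text{otherwise.}\end{cases}\tag{4}$$
All other gaps keep their labels. If the request is joining, the nodes of $A\cup B$ set $z=W_t$.

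### 4.4 Distributed Implementation

A sequence is *bitonic* if some rotation of it is nondecreasing and then nonincreasing. We use four *window operations*, each on one item of $O(1)$ words per slot:

- a broadcast from one slot, which also wakes and synchronizes the window;
- a *scan*, which computes all prefix or suffix minima or maxima;
- sorting a bitonic sequence, in either direction;
- a cyclic shift by a known amount.

Section 5 implements these operations. The *record* of a node holds its identifier, its value $z$, and, during a transformation, its key and the label it carries. A *blank* is an item with key $+\infty$. Intervals of slots are truncated to $[0,n)$.

**Algorithm 1: StarSweep, on request $\sigma_t$.**

1. Route the request. The endpoints exchange their ranks $p<p'$ and their values $z$. Call them $u$ and $v$ in this order.
2. Node $u$ wakes a smallest window that contains slots $p-2,\dots,p'+2$. A scan finds a label $(c,\omega)$ with least first entry among slots $p+1,\dots,p'$. Put $W=\omega$ if $c>0$, and $W=z(u)+z(v)$ otherwise.
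3. Node $u$ wakes a smallest window that contains slots $p-W-3,\dots,p'+W+3$, and broadcasts $t,p,p',c,W$. The remaining steps take place in this window. Using shifts by $\pm2$, swap back and unmark every marked pair that lies wholly in it.
4. Using (3), scans and a shift give each slot the values $c_t(x,u)$ and $c_t(x,v)$ for its record $x$, and the labels of its two gaps. Further scans find the ends of $A=\{x:c_t(x,u)>c\}$ and $B=\{x:c_t(x,v)>c\}$. Let $a$ be the first slot of $I$. Each slot of $I$ computes its key.
5. Form one array from the records of $A\cup Z$ and another from the records of $B$, with blanks in all other slots. Sort the first in increasing order and the second in decreasing order. Overlay the two arrays, sort the result in increasing order, and shift it so that it starts at slot $a$. Its records replace those in the slots of $I$.
6. Write the labels (4) and update $z$. To obtain the counts in (4), use a shift to detect the last slot of each stretch of equal $\kappa$. A scan then tells each slot the last slot $i$ of its stretch, and the count is $i-a+1$.
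7. If $a$ is odd, exchange the records in slots $a-1$ and $a+1$, using two shifts, and mark this pair. Each node moves to the slot that holds its record.

## 5 Analysis

**Lemma 2 (List Lemma).** The update rule preserves Invariants I and II.

*Proof.* For $1\le s\le t$, the components of $G[s,t+1)$ are those of $G[s,t)$, except that the components of $u$ and $v$ are united into one set $U_s$.

*The sets $U_s$ are intervals.* If $s\le c$, then $U_s$ is an old component that contains $I=A\cup B$. It occupies the same ranks after the update. If $s>c$, the old components of $u$ and $v$ lie in $A$ and $B$ respectively. Hence
$$U_s=\{x\in I:\kappa(x)\ge s\},\tag{5}$$
which is a prefix of the sorted $I$.

*The other components are intervals.* Let $D$ be a component of $G[s,t)$ that contains neither $u$ nor $v$. Components of nested graphs are nested or disjoint. So if $D$ meets $A$ or $B$, it lies inside that set. Otherwise, since $D$ is an interval, it lies in $Z$ or outside $I$.

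If $D$ is outside $I$, it does not move. If $D\subseteq I$, it is an interval of $A\cup Z$ or of $B$ that avoids the hub, so it lies in one run. The gaps inside $D$ have $\tau\ge s$, while $\kappa<s$ on $D$. By (3), $\kappa$ is therefore constant on $D$. The keys of $D$ thus agree in their first two entries and have consecutive third entries. So $D$ remains an interval, now ordered away from its hub. This proves Invariant I.

*Gaps not interior to $I$.* The label of such a gap is determined by the components that contain a node outside $I$. By the cases above, these components are the same before and after the request, and they occupy the same ranks. So the label remains correct.

*Gaps interior to $I$.* Let $y\in I\setminus\{u\}$ carry the label $(\tau,\omega)$, and let $x$ be its new predecessor. If $y\in A\cup B$, then $\kappa(y)>c$. If $y\in Z$, then $\kappa(y)=c=0$.

For $1\le s\le\kappa(y)$, both $x$ and $y$ lie in $U_s$. For $\kappa(y)<s\le t$, equation (5) shows that the component $D$ of $y$ avoids $u$ and $v$. It contains $x$ exactly when $y$ was not the member of $D$ nearest to the hub, that is, exactly when $\tau\ge s$. Therefore
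$$c_{t+1}(x,y)=\max(\tau,\kappa(y)).$$

If $\tau>\kappa(y)$, the component at time $\tau$ is unchanged and has size $\omega$. If $\tau=\kappa(y)=0$, the label is $(0,0)$. In the remaining case the component is $U_{\kappa(y)}$, and (5) gives its size. This is (4).

Finally, the components of $G[1,t)$ change only on a joining request, which unites $A$ and $B$. So the values $z$ remain correct. ∎

**Lemma 3 (Alignment Lemma).** Slots $2i$ and $2i+1$ are siblings. If distinct slots $p$ and $p'$ have tree distance $d$, then $\lambda(|p-p'|+1)\le17d$.

*Proof.* The addresses of slots $2i$ and $2i+1$ differ only in bit 0, which is the last coordinate.

If $d>J$, then $d>N/16$, and every value of $\lambda$ is at most $N+1\le17d$.

Suppose $d\le J$. The two positions differ only in plain coordinates $1,\dots,d$, so their addresses agree outside the lowest $K_d$ bits. The positions with these high address bits form an interval of $2^{K_d}$ slots. Changing a plain field moves a position by distance 1, and changing a syndrome moves it by at most 2. So this interval has diameter at most $3d$, and Lemma 1 gives $\lambda(2^{K_d})\le15d$. ∎

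We next describe the structure of a window of order $k$. The address bits of slot $p$ from bit $k$ upwards are the Gray code of $\lfloor p/2^k\rfloor$. Consecutive Gray codes differ in one bit. So the addresses of the window form a subcube whose free bits are $0,\dots,k-1$ and one further bit $h\ge k$.

**Definition (Digit, Fiber and Sweep).** The *digits* of the window are $\{h\}$ and the nonempty intersections of fields with $\{0,\dots,k-1\}$. A *fiber* of a digit $F$ is a maximal set of positions of the window whose addresses agree outside $F$. In an *exchange* on $F$, each position may send one item, either to one member of its fiber or to all members. A *sweep* consists of $O(1)$ exchanges on each digit.

**Lemma 4 (Sweep Lemma).** A window of order $k$ has diameter $O(\lambda(2^k))$. A sweep takes $O(\lambda(2^k))$ rounds and $O(2^kN)$ messages, and each position relays $O(1)$ items at a time.

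*Proof.* We first fix the routes.

Suppose a digit $F$ is a plain bit or a code bit. Flipping it translates every position by the same vector, of weight at most 3. All items cross these coordinates in the same order, so no two are ever at the same position. The exchange takes at most three rounds.

Suppose $F$ lies in the syndrome field of $C_j$. The members of a fiber have the form $o\oplus e_{j,\alpha}$, where $o$ is common to the fiber and its restriction to $C_j$ is a codeword. For $\alpha\ne\beta$, use the route
$$o\oplus e_{j,\alpha}\ \longrightarrow\ o\oplus e_{j,\alpha}\oplus e_{j,\beta}\ \longrightarrow\ o\oplus e_{j,\beta}.\tag{6}$$
One hop is empty if $\alpha$ or $\beta$ is 0. The middle position is the *relay*. It may lie outside the window. It needs no prior information, because the message carries its destination.

*Case 1: $k\le K_J$.* Only $h$ can be a free code bit. So at most two codewords occur on $C_j$ in the whole window. The relay and the codeword determine $o$, since $o$ agrees with the relay outside $C_j$. They therefore determine $e_{j,\alpha}\oplus e_{j,\beta}$, and hence the pair $\{\alpha,\beta\}$.

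Thus every position is the relay of at most four routes. Each link of a route is incident to its relay, so each link carries $O(1)$ words. Every exchange takes $O(1)$ rounds.

Let $j$ be least with $K_j\ge k$. There are at most $2j+1$ digits. If $j\ge2$, then (2) gives $j-1<k/3$ and
$$k>K_{j-1}\ge\frac{j-1}2\log\frac N{j-1}\ge\frac{j-1}2\log\frac{2N}k.$$
So $j\le2\lambda(2^k)$, which also holds for $j=1$. This bounds the number of rounds. It also bounds the diameter, because changing one digit moves a position by at most 3.

*Case 2: $k>K_J$.* Now $k\ge J+1>N/16$, so $\lambda(2^k)\ge k/5>N/80$. It suffices to use $O(N)$ rounds, and the diameter bound is trivial.

In an exchange on the syndrome of $C_j$, let the senders take turns according to their value $\alpha$. For fixed $\alpha$, the relay in (6) determines the receiver, and the receiver has at most one sender. So each turn takes two rounds, with at most one item per relay. By (2), a sweep takes $O(N+\sum_jq_j)=O(N)$ rounds.

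In both cases, each position sends $O(\sum_F2^{|F|})=O(N)$ items per sweep, and each item crosses at most three links. ∎

**Lemma 5 (Window Lemma).** Each window operation takes $O(1)$ sweeps and $O(1)$ words of memory per position.

*Proof.* *Broadcast.* Go through the digits, and let each informed position inform its fiber. Each fiber has at most one sender. The message includes a description of the window and the number of elapsed rounds, so all informed positions follow the same schedule.

*Removing the Gray code.* Number the positions of the window by reading their free address bits as a binary number, with $h$ most significant. Call these numbers *cells*. Consider the slot at offset $i$ from the start of the window. By the formula for the Gray code, bit $s$ of its cell is bit $s$ of $i$, XORed with a function of the higher bits of $i$.

Go through the digits from high to low. At each digit, the item from offset $i$ moves within its fiber so that this digit of its cell agrees with $i$. Two items never collide, because their cells always differ at the highest bit where their offsets differ. After one sweep, item $i$ is in cell $i$. The reverse sweep undoes this map. It therefore suffices to scan and sort in cell order.

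*Scan.* Go through the digits from low to high. The *block* of a cell is the interval of cells that agree with it on all unprocessed digits. Each cell keeps the minimum of its block and the minimum of its prefix within the block.

At the next digit, each cell sends its block minimum to its whole fiber. It updates its block minimum from all values received. It updates its prefix minimum from the values received from smaller cells. Suffixes and maxima are symmetric.

*Bitonic sorting.* We use Batcher's theorem [4] in the following form. Take a bitonic sequence of length $2^\ell$. For $s=\ell-1,\dots,0$, compare each pair of cells that differ only in bit $s$, and put the smaller item first. After step $s$, each aligned block of $2^s$ cells is bitonic, and after step 0 the sequence is sorted.

Consider the consecutive steps that belong to one digit $F$. Before these steps, each fiber of $F$ is a subsequence of a bitonic block, so it is bitonic. On that fiber, the steps are exactly Batcher's procedure. Their combined effect is therefore to sort each fiber.

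Two exchanges achieve the same effect. In the first, each cell sends its key to its fiber and counts the smaller keys it receives, breaking ties by cell number. In the second, it sends its item to the member of the fiber indicated by this count. One sweep from high to low thus sorts the window. Decreasing order is symmetric.

*Shift.* To shift by $a$, give item $i$ the key $(i+a)\bmod2^{k+1}$. These keys are bitonic, and sorting them performs the shift.

In every exchange, a receiver either gets at most one item or keeps only counts, minima or maxima. With Lemma 4, this proves the memory bound. ∎

**Theorem 2 (Working Set Theorem).** StarSweep is deterministic and conforms to the model of Section 2.1. For every initial placement and every request sequence:

(a) an ordinary request $\sigma_t$ has cost $O(\lambda(W_t))$ and uses $O(W_t\log n)$ messages;

(b) a joining request $\sigma_t$ has cost $O(\lambda(W_t)+d_t)$ and uses $O(n\log n)$ messages.

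In particular, every request has cost $O(\log T_t)$.

*Proof.* We first check that Algorithm 1 carries out the update rule.

By Invariant III, the endpoints know their ranks and lie in the window of Step 2. By (3), that step finds $c=c_t(u,v)$. If $c>0$, the gap it finds lies inside the component $A\cup B$ of $G[c,t)$, so $\omega=W_t$. If $c=0$, then $z(u)+z(v)=W_t$.

The interval $I$ lies within ranks $p-W,\dots,p'+W$. So every marked pair that meets the slots of $I$, or slot $a-1$, lies wholly in the window of Step 3 and is unmarked there. Each of these slots then holds the record of its own rank. Labels belong to slots and are not affected by marks.

By (3), $\kappa$ does not increase as one moves away from a hub. So the keys decrease and then increase along $A\cup Z$, and likewise along $B$. With blanks on both sides, the two arrays of Step 5 are bitonic.

After these arrays are sorted, the records of $A\cup Z$ are increasing at the left end of the window, and those of $B$ are decreasing at the right end. They do not overlap, since $I$ fits in the window. The overlay is therefore bitonic, and Step 5 sorts $I$. Step 6 writes the labels (4). By Lemma 2, Invariants I and II are preserved.

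Nodes $u$ and $v$ now have ranks $a$ and $a+1$. If $a$ is even, they are siblings by Lemma 3. If $a$ is odd, Step 7 puts $v$ in slot $a-1$, which is the sibling of slot $a$. The new marked pair is disjoint from all remaining ones, so Invariant III is preserved.

It remains to bound the cost. Put $L=p'-p+2W_t+7$. Both windows have order $k$ with $2^k<2L$. Step 1 sends $O(1)$ messages between two positions of the first window. The other steps use $O(1)$ window operations. By Lemmas 4 and 5, the request has cost $O(\lambda(2L))$ and uses $O(\min(L,n)N)$ messages. By Lemma 1(a), multiplying the argument of $\lambda$ by a constant changes its value by at most a constant factor.

For an ordinary request, $p'-p<W_t$. So $L=O(W_t)$, which gives (a).

For a joining request, let $\Delta$ be the difference between the slots of $u$ and $v$. Invariant III gives $p'-p\le\Delta+4$, so $L=O(\max(\Delta+1,W_t))$. Lemma 3 now gives (b).

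The last claim follows from $\lambda(W_t)\le1+\log T_t$ and, for joining requests, $d_t\le\log T_t$. ∎

Fix an initial placement. For a profile $P$, let $\mathrm{OPT}(P)$ be the infimum, over all randomized online algorithms, of the largest expected cost on a sequence that obeys $P$.

**Theorem 3 (Optimality Theorem).** For every $n$ and every profile $P$, we have $\mathrm{OPT}(P)=\Theta(\Lambda(P))$. StarSweep, which does not know $P$, has total cost $O(\mathrm{OPT}(P))$ on every sequence that obeys $P$. The constants are absolute. Both statements remain true if the algorithms defining $\mathrm{OPT}(P)$ have unlimited memory and pay only for routing.

*Proof.* By Theorem 2, each joining request costs $O(N)$. The $i$-th ordinary request costs $O(\lambda(w_i))$, because $W_t\le T_t\le w_i$. So StarSweep has total cost $O(\Lambda(P))$. Theorem 1 gives $\mathrm{OPT}(P)\ge\Lambda(P)/320$. ∎

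Replacing $\log T$ by $\lambda(T)$ saves a factor of up to $\Theta(\log\log n)$. Replacing $T$ by $W$ can save much more.

**Proposition 2.** For all large $n$, there are arbitrarily long sequences $\sigma$ with $WS(\sigma)=\Theta(|\sigma|\log n)$ on which StarSweep has cost $O(|\sigma|)$.

*Proof.* Let $r$ be the power of two with $N\le r<2N$. Split the nodes into sets of size $r$. In one *cycle*, treat the sets in turn as follows:

1. Request the $r-1$ edges of a path through the set.
2. Request every other pair within the set once.
3. Request one pair that links the set to the next set, if there is one.

Repeat the same cycle at least twice.

Each requested pair occurs once per cycle, and the requests of a cycle connect all nodes. So $T_t=n$ from the second cycle on, and $WS(\sigma)=\Theta(|\sigma|N)$.

In stage 2, the endpoints are connected by requests made since the turn of their set began. All those requests lie within the set, so $W_t\le r$. Each of these $\Theta(r^2)$ requests costs $O(\lambda(r))=O(1)$. The at most $r$ other requests of the turn cost $O(N)$ each, which is $O(r^2)$ in total. ∎

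## 6 Conclusion

In the model of Huq and Ghosh, the optimal online cost of an ordinary request, as a function of its working set number $T$, is $\Theta(\lambda(T))$. A deterministic algorithm attains this bound on each such request with $O(\log n)$ bits per node. Its transformations may involve a number of nodes proportional to the working set. We do not know whether the same cost can be achieved, in the amortized sense, with only polylogarithmically many messages per request.

## Appendix A: Sequences of Unbounded Length

Algorithm 1 uses timestamps only in comparisons with each other and with 0. Any positive values in the same order therefore serve equally well. Let all positions keep a common round counter that starts at 1, and stamp each request with the value of the counter when it starts.

Scratch data are erased after each request. So at most $n$ distinct positive stamps exist at any moment: those in the $n-1$ labels when the current request began, and the stamp of that request.

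Put $M=n^3$. When the counter reaches $(n+2)M$, test the intervals $[iM,(i+1)M)$ for $i=1,\dots,n+1$ in turn. In a test, each position notes whether it holds a stamp in the interval, including stamps in items it is relaying. The OR of these bits is spread to all positions in $N$ rounds, one coordinate per round.

At least one interval contains no stamp. An empty interval stays empty, because new stamps are at least $(n+2)M$. When a test first finds an empty interval, all positions simultaneously subtract $M$ from the counter and from every stamp above that interval. This preserves positivity and all comparisons.

The tests take at most $(n+1)N<M$ rounds. So the counter always stays below $(n+3)M$, and $O(\log n)$ bits suffice. The process runs alongside the requests and adds one bit per link in a round, so it delays none of them. It runs once every $M$ rounds and sends at most $(n+1)Nn\le M$ messages each time. This adds at most one message per round on average, over the whole network, to the counts in Theorem 2.
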